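# Very rapid mixing depends on the choice of local chain, for antiferromagnetic Ising models and for independent sets in graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct graphs of bounded maximum degree on which the Insert/Delete/Drag chain on independent sets mixes in $O(n\log n)$ time while the Glauber dynamics needs $\Omega(n^2/\log n)$ time, and others on which the reverse holds. We prove the same separations between the Glauber dynamics and a block dynamics with bounded blocks. For certain bounded-degree antiferromagnetic Ising models with external fields, we obtain them just by skipping a small fixed fraction of the updates at some of the vertices.

In this paper, we show that two local Markov chains with the same stationary distribution, on the same $n$-vertex graph of bounded degree, can have mixing times which differ by a factor of almost $n$. We give two examples: (i) the antiferromagnetic Ising model with external fields, and (ii) uniformly random independent sets.

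It is often easier to analyse a chain after adding a few local moves to it. One then returns to the original chain by a comparison argument [7]. When the degrees and weights are bounded, this shows that the two spectral gaps agree up to a constant factor. For the mixing times it only gives a factor of $O(n)$, the logarithm of the number of states. For example, Dyer and Greenhill [10] and Vigoda [23] found chains on $2\Delta$-colourings which are *very rapidly mixing*, i.e. which mix in $O(n\log n)$ time. Comparison gave only $O(n^2\log n)$ for the Glauber dynamics, and Molloy [21] needed a new coupling argument to reach $O(n\log n)$.

One would like a general theorem saying that if one local chain mixes very rapidly then they all do. Blanca et al [3] and Liu [19] proved such a theorem for bounded-degree spin systems under a stronger hypothesis: the first chain must have a contractive coupling under every boundary condition. Levin, Peres and Wilmer [18, Section 23.1] asked whether block dynamics with bounded blocks and single-site dynamics always have comparable mixing times. We show that there is no general theorem of this kind. The factor of $n$ lost in comparison is necessary, up to a factor of $\log^2 n$.

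The idea is to build a long fuse, each piece of which is stable until an adjacent piece burns. While a piece burns it gives off a spark. The spark is absent both before and after, and its height depends on the relative speeds of the local moves. A high spark lights a distant piece of the fuse, and a low spark does nothing. So one chain burns the fuse piece by piece, while a slightly different chain burns it in a logarithmic number of rounds. We have to realise this with symmetric interactions and bounded degrees. We also have to show that the fast chain is fast from every initial state, and that it finishes mixing quickly once the fuse has gone.

Our first example is the Ising model. A step of the *Glauber dynamics* picks a uniformly random vertex and resamples its spin conditional on all the others. A *block dynamics* does the same with a uniformly random member of a fixed collection of vertex sets. Given a set $S$ of vertices, the *$(S,\epsilon)$-censored dynamics* is the Glauber dynamics with one change: when a vertex of $S$ is picked, with probability $\epsilon$ we do nothing.

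**Theorem 1** *For each $0<\epsilon<1$ there are two infinite families of antiferromagnetic Ising models with external fields, each model having a distinguished set $S$ of vertices, with the following properties. The degrees are bounded, the couplings and fields come from a finite set, and, writing $n$ for the number of vertices:*

*(a) in the first family, the $(S,\epsilon)$-censored dynamics mixes in $O(n\log n)$ time and the Glauber dynamics needs $\Omega(n^2/\log n)$ time;*

*(b) in the second family, the Glauber dynamics mixes in $O(n\log n)$ time and the $(S,\epsilon)$-censored dynamics needs $\Omega(n^2/\log n)$ time.*

*For $\epsilon=\frac12$, both statements also hold with a block dynamics, whose blocks have size at most 2, in place of the censored dynamics.*

The closest earlier results concern random walks. Ding and Peres [9] showed that a bounded change of edge weights can change the mixing time by an unbounded factor; see also Hermon and Peres [15] and Hermon and Kozma [14]. There one designs the state graph, whereas we may only choose the local interactions. He et al [13] gave polynomial separations between scan orders of the Gibbs sampler, using models of unbounded degree. Peres and Winkler [22] proved that censoring never helps a monotone system started from its top state, and Holroyd [16] showed that this inequality fails for colourings. Our models are not ferromagnetic, so we do not settle the question of [18] for ferromagnets.

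Our second example concerns the two chains on independent sets discussed in [21]. The *Insert/Delete* chain is the Glauber dynamics. It picks a uniformly random vertex $v$, and with probability $\frac12$ it deletes $v$ if $v$ is present, or inserts $v$ if this is legal. The *Insert/Delete/Drag* chain (IDD) of Dyer and Greenhill [11] has one more move. If $v$ has exactly one neighbour in the independent set, then with probability $\frac18$ that neighbour is replaced by $v$. Both chains have the uniform stationary distribution.

**Theorem 2** *There are two infinite families of graphs of bounded maximum degree such that, writing $n$ for the number of vertices:*

*(a) in the first family, IDD mixes in $O(n\log n)$ time and Insert/Delete needs $\Omega(n^2/\log n)$ time;*

*(b) in the second family, Insert/Delete mixes in $O(n\log n)$ time and IDD needs $\Omega(n^2/\log n)$ time.*

*Both statements also hold with a block dynamics, whose blocks are cliques partitioning the vertex set, in place of IDD.*

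Molloy [21] proved that IDD mixes very rapidly when the maximum degree is 4. The log-Sobolev bounds of Chen, Liu and Vigoda [6] imply that both chains do so when it is at most 5. The maximum degree in our examples is a large constant, which we have not tried to estimate.

We write $\sigma(F)=1/(1+e^{-F})$, and for $f\ge0$ we write $\mathbf{Ent}(f)=\mathbf{Exp}(f\log f)-\mathbf{Exp}(f)\log\mathbf{Exp}(f)$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line.

# 1 The Ising Model

This section contains the proof of Theorem 1, and most of the work needed for Theorem 2. The *mixing time* of a chain is the least number of steps after which, from every initial state, its distribution is within total variation distance $\frac14$ of stationarity.

Set $\rho=1-\epsilon$. We use constants $\theta,\delta,\beta,D,K,C_0$, chosen in that order. In *design A*, which gives part (a), we take
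$$\tfrac23<\theta<1-\tfrac23\,2^{-1/\rho}.$$
In *design B*, which gives part (b), we take
$$1-3^{-\rho}<\theta<\tfrac23 .$$
Both intervals are non-empty since $\rho<1$. We then take $\delta>0$ sufficiently small, and each of $\beta,D,K,C_0$ sufficiently large in terms of its predecessors. Along with $\beta$ we fix
$$\kappa=\beta^{-1/2},\qquad \omega=\beta^{-3},\qquad L=\lceil 2\beta\rceil,$$
and a rational $r_*$ with $0<r_*\le\rho e^{-\beta}$. We may assume that $\kappa,\omega\le\delta^2$. In an error term such as $O(D^{-1/2})$ or $O(1/K)$, the implied constant depends only on constants chosen earlier than the one displayed.

We first describe the fuse as a deterministic network with symmetric weights, of the kind studied by Hopfield [17].

A *pattern* of height 0 is a single point. A pattern of height $h$ consists, from left to right, of a new point, two patterns of height $h-1$, and another new point, with an *arc* from the first new point to the second. Take a pattern of large height, and place its points at $L,2L,\dots,M$. Each integer is an end of at most one arc. Our infinite families are obtained by letting $M\to\infty$.

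The network has a line of nodes $x_1,b_1,x_2,\dots,b_{M-1},x_M$, and two more nodes $y_e,p_e$ for each arc $e$. Each node $i$ holds a value $\xi_i\in[0,1]$, and we also use the name of a node for its value. Set $b_0=b_M=0$. Each node has an *input*, defined as follows, where in the last two lines $e$ is an arc from $j$ to $k$:
$$\begin{aligned}
I_{b_j}&=x_j+x_{j+1}-2+\delta,\\
I_{x_j}&=b_{j-1}+b_j-2+\delta+\sum_{e\text{ from }j}\bigl(y_e-1-\sqrt\delta\,p_e\bigr)-\sum_{e\text{ to }j}\tfrac{\delta}{\theta}\,p_e,\\
I_{y_e}&=x_j-\tfrac12+\sqrt\delta\,p_e,\\
I_{p_e}&=\sqrt\delta\,\bigl(y_e-x_j-\tfrac14\bigr)-\tfrac\delta\theta\,x_k .
\end{aligned}$$
A value will move towards 1 when its input is positive, and towards 0 when it is negative. So $y_e$ is a delayed copy of $x_j$, and the spark $p_e$ rises while $y_e$ lags behind $x_j$.

Write $I_i(\xi)=c_i+\sum_{i'}w_{ii'}\xi_{i'}$, and call $i,i'$ adjacent if $w_{ii'}\ne0$. Set $s_i=+1$ for the $x$ and $p$ nodes, and $s_i=-1$ for the $b$ and $y$ nodes. By inspection,
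$$w_{ii'}=w_{i'i},\qquad s_is_{i'}w_{ii'}\le0,\qquad \sum_{i'}|w_{ii'}|\le3+\sqrt\delta,\qquad c_i\le-\tfrac14\sqrt\delta. \tag{1}$$

Now let the values vary continuously over an interval of time. We say that node $i$ *falls at rate at most $\alpha$* if $\xi_i(t)\ge\xi_i(s)e^{-\alpha(t-s)}-\omega$ for all $s\le t$. It *rises at rate at most $\alpha$* if the same holds for $1-\xi_i$. The path $\xi(t)$ is a *run*, with rates $r_i>0$, if:

(R1) whenever $I_i\le-\kappa$ throughout $[s,t]$, we have $\xi_i(t)\le\xi_i(s)e^{-r_i(t-s)}+\omega$;

(R2) whenever $I_i\ge\kappa$ throughout $[s,t]$, we have $1-\xi_i(t)\le(1-\xi_i(s))e^{-r_i(t-s)}+\omega$;

(R3) every $x$ node falls at rate at most 1.

The *special* nodes are the $y$ nodes in design A, and the $p$ nodes in design B. A run is *even* if every node has $r_i=1$, and rises and falls at rate at most 1. It is *uneven* if the non-special nodes have $r_i=1$, while the special nodes have $r_i=r_*$ and rise and fall at rate at most $\rho$. The *unburnt* state has every $p_e=0$ and every other value equal to 1. The main lemma separates the two kinds of run.

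**Lemma 3** *Consider a run which starts at time 0.*

*(i) Suppose that it is uneven in design A, or even in design B. Then every value is at most $2\omega$ at all times $t\ge C\log M$.*

*(ii) Suppose that it is even in design A, or uneven in design B, and that every value starts within $\omega$ of the unburnt state. Then $x_{\lfloor M/2\rfloor}(t)\ge1-\delta/4$ at all times $t\le\delta M/20$.*

Next we turn the network into an Ising model. Choose $m$ of the form $2^\ell D$, with $C_0\log M\le m\le2C_0\log M$, and replace each node $i$ by a *group* $V_i$ of $m$ vertices. Join the groups of adjacent nodes by a $D$-regular bipartite graph whose biadjacency matrix has second singular value at most $2\sqrt D$. Such graphs exist, as iterated 2-lifts of $K_{D,D}$, by Marcus, Spielman and Srivastava [20]. The resulting graph $H$ has maximum degree at most $4D$, and has $n=\Theta(M\log M)$ vertices. Let $S$ be the union of the special groups.

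For an edge $uv$ between $V_i$ and $V_{i'}$, set $q_{uv}=\lceil D/(\beta|w_{ii'}|)\rceil$. Let $J_{uv}$ have the sign of $w_{ii'}$ and satisfy $e^{-|J_{uv}|}=1-1/q_{uv}$. Then $DJ_{uv}=\beta w_{ii'}+O(1/D)$. Give all $u\in V_i$ a common field $h_u$ within $1/D$ of $\beta c_i$. Our distribution, on $z\in\{0,1\}^{V(H)}$, is
$$\mu(z)\propto\exp\Bigl(\sum_{uv\in E(H)}J_{uv}z_uz_v+\sum_uh_uz_u\Bigr).$$
Given the other spins, $z_u=1$ with probability $\sigma(F_u)$, where $F_u=h_u+\sum_vJ_{uv}z_v$.

For $u\in V_i$, set $\zeta_u=z_u$ if $s_i=+1$ and $\zeta_u=1-z_u$ if $s_i=-1$. By (1), there are positive numbers $\lambda_u$ such that
$$\mu\propto\prod_{uv\in E(H)}(1-1/q_{uv})^{\zeta_u\zeta_v}\prod_u\lambda_u^{\zeta_u}. \tag{2}$$
So in the spins $2\zeta_u-1$ this is an antiferromagnetic Ising model with external fields. We use the freedom in $h_u$ to make the $\lambda_u$ come from a finite set of rationals which does not depend on $M$.

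The block dynamics for $\epsilon=\frac12$ has as its blocks all single vertices, together with a partition of each non-special group into pairs. The two vertices of a pair are non-adjacent, so they are resampled independently.

We measure time in units of $N=\Theta(n)$ steps, so that the state at time $t$ is the state after $\lfloor Nt\rfloor$ steps. For the Glauber and censored dynamics $N=n$. For the block dynamics $N$ is half the number of blocks. The *density* of node $i$ is $\xi_i(z)=\frac1m\sum_{u\in V_i}z_u$.

**Lemma 4** *From any initial state, with probability at least $1-M^{-4}$, the densities stay within $\omega$ of some run throughout $[0,M]$. The run is even for the Glauber dynamics, and uneven for the censored and block dynamics.*

Let $\mathcal G$ be the set of states in which every density is at most $\beta^{-2}$. Write $z^u$ for $z$ with the spin at $u$ changed. The last ingredient is a log-Sobolev inequality for distributions which are concentrated on $\mathcal G$.

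**Lemma 5** *Let $f$ be a probability density with respect to $\mu$. If both $\mu$ and $f\mu$ give $\mathcal G$ probability at least $1-M^{-4}$, then*
$$\mathbf{Ent}_\mu(f)\le C\sum_u\mathbf{Exp}_\mu\Bigl(\sqrt{f(z)}-\sqrt{f(z^u)}\Bigr)^2+\frac1M .$$

We derive the theorem from these three lemmas before proving them.

**Proof of Theorem 1:** Fix a design, and consider a chain whose runs are covered by Lemma 3(i). Since $3\omega\le\beta^{-2}$, Lemmas 3 and 4 show that from any initial state, at any time in $[C\log M,M]$, this chain is in $\mathcal G$ with probability at least $1-M^{-4}$. Starting it from $\mu$ shows that $\mu(\mathcal G)\ge1-M^{-4}$.

Let $P$ be its transition matrix. By reversibility, one step changes a density $f$ to $Pf$. Under any distribution we have $\mathbf{Ent}(f)\ge\mathbf{Var}(\sqrt f)$, because $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Therefore
$$\begin{aligned}
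\mathbf{Ent}_\mu(f)-\mathbf{Ent}_\mu(Pf)&=\sum_z\mu(z)\,\mathbf{Ent}_{P(z,\cdot)}(f)\\
&\ge\sum_{z,z'}\mu(z)P(z,z)P(z,z')\Bigl(\sqrt{f(z)}-\sqrt{f(z')}\Bigr)^2 .
\end{aligned}\tag{3}$$
All of our chains have $P(z,z)\ge c$ and $P(z,z^u)\ge c/n$. So by Lemma 5, each step taken during $[C\log M,M]$ satisfies
$$\mathbf{Ent}_\mu(Pf)-\tfrac1M\le\bigl(1-\tfrac cn\bigr)\bigl(\mathbf{Ent}_\mu(f)-\tfrac1M\bigr).$$
The entropy of a density is at most $\log(1/\min\mu)=O(n)$. Hence it drops below $2/M$ within $O(n\log n)$ steps, and Pinsker's inequality gives the upper bound.

Now consider a chain whose runs are covered by Lemma 3(ii), and start it from the unburnt state. At time $\delta M/20$, with probability at least $1-M^{-4}$, some density exceeds $\frac12$ and so the chain is outside $\mathcal G$. Since $\mu(\mathcal G)\ge1-M^{-4}$, the mixing time is $\Omega(NM)=\Omega(n^2/\log n)$. $\square$

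For Lemma 3 we need a property of the arcs. We also record a second one for use in Section 2. Set $\gamma=(1+\frac1{2\beta})^{-1}$, and let $\mathrm{dist}$ denote distance in the network.

**Claim 6** *(a) For any $1\le j<k\le M$, one can go from $j$ to $k$ in $O(\log M)$ steps, each of which either adds 1 or follows an arc to the right.*

*(b) For every node $i$, the sum $\sum_{i'}\gamma^{\mathrm{dist}(i,i')}$ is bounded by a constant depending only on $\beta$.*

**Proof** In a pattern of height $h$, let a move be either an arc or a passage to the next point. From the first point, one move reaches the last point, and at most 3 moves reach the first point of either half. By induction, $3h$ moves reach any point. By symmetry, $3h$ moves lead from any point to the last. Given any two points, we apply these bounds in the smallest subpattern containing both, and find that $6h+1$ moves lead from the left one to the right one. A move takes at most $L$ steps, and at most $L$ more are needed at each end. This proves (a).

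For (b), contract the four nodes $x_j,x_k,y_e,p_e$ of each arc to a point. Apart from an initial segment of the line, the result is a graph of maximum degree 4 with each edge subdivided into a path of length $2L$. So a ball of radius $d$ has $O(L\,4^{d/2L})=O(L\,2^{d/L})$ nodes. The sum converges since $2^{1/L}<1+1/L\le1/\gamma$. $\square$

Given a run, let $\tau_j$ be the first time $t\ge3\delta$ at which $x_j(t)\le1-6\delta$, or $\infty$ if there is none. This is the time at which piece $j$ is lit. The next claim says that it then burns out.

**Claim 7** *In an even or uneven run, for all $t\ge\tau_j$,*
$$\bigl|x_j(t)-x_j(\tau_j)e^{-(t-\tau_j)}\bigr|\le\omega,\qquad b_j(t)\le\min\{1-2\delta,\ e^{-(t-\tau_j)}+\omega\}.$$

**Proof** We always have $I_{b_j}\le x_j-1+\delta$ and $I_{x_j}\le b_j-1+\delta$. By (R3), throughout $[\tau_j-3\delta,\tau_j]$ we have $x_j\le(1-6\delta+\omega)e^{3\delta}\le1-\frac52\delta$. So (R1) gives $b_j(\tau_j)\le e^{-3\delta}+\omega\le1-\frac52\delta$. (For $j=M$ this is trivial.)

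After time $\tau_j$, as long as $x_j,b_j\le1-2\delta$, both inputs are at most $-\delta$. Then (R1) keeps both values at most $1-\frac52\delta+\omega<1-2\delta$. By continuity this persists for the rest of the run. The claim now follows from (R1) and (R3). $\square$

**Proof of Lemma 3** Here $o(1)$ denotes a quantity which tends to 0 with $\delta$, uniformly in time, in the run, and in the constants chosen after $\delta$.

*Part (i).* The $x$, $b$ and $p$ nodes have $r_i=1$. The $y$ nodes have $r_i\ge r_*$ and fall at rate at most $\alpha$, where $\alpha=\rho$ in design A and $\alpha=1$ in design B. In both designs,
$$\theta<1-\tfrac23\,2^{-1/\alpha}. \tag{4}$$

Since $b_0=0$, (R1) gives $\tau_1\le1$. By Claim 7 we have $I_{x_{j+1}}\le-\delta$ after time $\tau_j$, so $\tau_{j+1}\le\tau_j+1$.

Choose a constant $T_0>1$ with $e^{-r_*(T_0-1)}\le\delta$. Let $e$ be an arc from $j$ to $k$, and suppose that $T_0<\tau_j<\infty$. We will show that $\tau_k\le\tau_j+C$.

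We have $x_j\ge1-6\delta$ on $[1,\tau_j]$, and so $I_{y_e}\ge\kappa$ there. Now measure time from $\tau_j$. Claim 7 gives $x_j(t)=e^{-t}+o(1)$ for $t\ge0$. So $I_{y_e}\ge\kappa$ until time $\log2-o(1)$, and (R2) gives $y_e=1-o(1)$ from time 0 until then. Afterwards $y_e$ falls at rate at most $\alpha\le1$. Hence $y_e(t)-x_j(t)\ge g(t)-o(1)$, where
$$g(t)=\begin{cases}1-e^{-t},&0\le t\le\log2,\\ \frac12e^{-\alpha(t-\log2)},&t\ge\log2.\end{cases}$$
We have $g>\frac14$ on an open interval of length $\log\frac32+\frac1\alpha\log2$. So $I_{p_e}\ge\kappa$ on this interval, apart from a length $o(1)$ at each end. By (R2) and (4), there is a constant $c_1>0$, independent of $\delta$, such that $p_e\ge\theta+c_1$ throughout a subinterval of length $c_1$. There
$$I_{x_k}\le\delta-\tfrac\delta\theta(\theta+c_1)\le-\kappa .$$
At the end of that subinterval, $x_k\le e^{-c_1}+\omega\le1-6\delta$. So $\tau_k\le\tau_j+C$, as required.

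Given any $k$, let $j\le k$ be the largest index with $\tau_j\le T_0$. If $j<k$, then $\tau_{j+1}\le T_0+1$, and each of $j+1,\dots,k$ is lit after time $T_0$. So our bound for arcs applies to every arc of the path from $j+1$ to $k$ given by Claim 6(a). Thus $\tau_k=O(\log M)$ for every $k$.

By Claim 7, after a further constant time every $x$ and $b$ value is at most $2\omega$, and stays so. From then on $I_{y_e}\le-\kappa$, so after another constant time the same is true of the $y$ values. From then on $I_{p_e}\le-\kappa$, and the $p$ values follow.

*Part (ii).* The $x$, $b$ and $y$ nodes have $r_i=1$. The $p$ nodes rise at rate at most $\alpha$, where now $\alpha=1$ in design A and $\alpha=\rho$ in design B. In both designs, $\theta>1-3^{-\alpha}$.

Let $e$ be an arc from $j$. By (R3) and the initial condition, $x_j>1-6\delta$ on $[0,3\delta]$, and so $x_j\ge1-6\delta$ on $[0,\tau_j]$. There $I_{y_e}\ge\kappa$ and $I_{p_e}\le-\kappa$, so
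$$y_e\ge1-2\omega\quad\text{and}\quad p_e\le2\omega\qquad\text{up to time }\tau_j. \tag{5}$$
Measuring time from $\tau_j$, we again have $x_j(t)=e^{-t}+o(1)$. So $I_{y_e}\le-\kappa$ after time $\log2+o(1)$, and (R1) gives $y_e(t)\le\min\{1,2e^{-t}\}+o(1)$. Therefore
$$y_e(t)-x_j(t)\le\min\{1-e^{-t},\,e^{-t}\}+o(1).$$
It follows that $I_{p_e}\le-\kappa$ outside a single interval of length $\log3+o(1)$. We use (R1) before and after this interval, and the bound on the rate of rise during it. This gives, at all times,
$$p_e\le1-3^{-\alpha}+o(1)\le\theta-c_2, \tag{6}$$
where $c_2>0$ is independent of $\delta$.

Let $t_j\le\tau_j$ be the first time at which $x_j\le1-\delta/4$. Take $1<j<M$, and suppose that $s=\min\{t_{j-1},t_j,t_{j+1}\}$ is finite. Up to time $s$, the inputs of $b_{j-1}$ and $b_j$ are at least $\delta/2$, so their values are at least $1-2\omega$. Together with (5) and (6), this gives $I_{x_j}\ge c_2\delta-8\omega\ge\kappa$ up to time $s$. So $x_j(s)\ge1-2\omega$, and (R3) gives $t_j\ge s+\delta/8$. Thus
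$$t_j\ge\min\{t_{j-1},t_{j+1}\}+\delta/8 .$$
If $t_j$ is finite, then by moving repeatedly to the neighbouring index with the smaller time we must reach 1 or $M$. Hence $t_j\ge\frac\delta8\min\{j-1,M-j\}$, which proves (ii). $\square$

We prove Lemma 4 in two steps, both of which will be used again in Section 2. For a function $g$ of the state, its *drift* is $\mathcal Lg=N(Pg-g)$. Call $g$ a *local average* if $g=\frac1m\sum_{u\in V_i}g_u$ for some $i$, where $|g_u|\le4D$ and $g_u$ depends only on the state at $u$ and its neighbours in $H$.

**Claim 8** *Suppose that each step changes the state at no more than two vertices of $H$, and changes it at any given vertex with probability $O(1/N)$. Fix $O(M)$ local averages. From any initial state, with probability at least $1-M^{-4}$, each of them satisfies*
$$\Bigl|g(t)-g(s)-\int_s^t\mathcal Lg\Bigr|\le\frac1K\qquad\text{for all }0\le s\le t\le\min\{s+1,\,M+1\}.$$

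**Proof** A step changes $g$ by $O(1/m)$, and changes it at all with probability $O(m/N)$. Up to a rounding error of $O(1/N)$, the quantity to be bounded is a sum of at most $N+1$ martingale differences. They have size at most $B=O(1/m)$ and total conditional variance at most $V=O(1/m)$. By Freedman's inequality [12], the sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2V+2Ba))$. For $a=1/(2K)$ this is at most $2e^{-cm}$, with $c$ independent of $C_0$. There are polynomially many choices, in $M$, for $g$ and the first and last steps. So a union bound suffices when $C_0$ is large. $\square$

The second step is deterministic. We consider three choices of *speed functions* $R_i(F)$:

(S1) $R_i=1$ for every node;

(S2) $R_i=\rho$ for special nodes, and $R_i=1$ for the others;

(S3) $R_i(F)=r_i(1+e^{s_iF})$, where $r_i=r_*$ for special nodes and $r_i=1$ for the others.

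For any of these, set
$$\Phi_i(z)=\frac1m\sum_{u\in V_i}R_i(F_u)\bigl(\sigma(F_u)-z_u\bigr).$$

**Claim 9** *Suppose that for every node $i$, and all $T\le s\le t\le\min\{s+1,M+1\}$,*
$$\Bigl|\xi_i(t)-\xi_i(s)-\int_s^t\Phi_i\Bigr|\le D^{-1/2}. \tag{7}$$
*Then throughout $[T,M]$ the densities are within $\omega$ of a run. The run is even for (S1), and uneven for (S2) and (S3).*

**Proof** The bound on singular values shows that, in every state $z$,
$$\frac1m\sum_{u\in V_i}\bigl(F_u-\beta I_i(\xi(z))\bigr)^2=O(1/D).$$
The summand in $\Phi_i$ is affine in $z_u$ and Lipschitz in $F_u$, and $|F_u|=O(\beta)$. So $\Phi_i(z)=\Psi_i(\xi(z))+O(D^{-1/2})$, where
$$\Psi_i(\xi)=R_i(\beta I_i(\xi))\bigl(\sigma(\beta I_i(\xi))-\xi_i\bigr).$$
The functions $\Psi_i$ are bounded, and Lipschitz in the maximum norm, uniformly in $D$ and $M$.

Let $\bar\xi(t)$ be the average of $\xi$ over $[t,t+D^{-1/4}]$. By (7), each density varies by $O(D^{-1/4})$ on this interval, so $\bar\xi$ is within $\omega$ of $\xi$. Also $\bar\xi$ is Lipschitz, and almost everywhere
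$$\bar\xi_i'(t)=D^{1/4}\bigl(\xi_i(t+D^{-1/4})-\xi_i(t)\bigr)=\Psi_i(\bar\xi(t))+O(D^{-1/4}).$$
We check that $\bar\xi$ is a run of the stated kind.

In every case $R_i\ge r_i$, where $r_i$ is the rate required by the definition. If $I_i\le-\kappa$ then $\sigma(\beta I_i)\le e^{-\sqrt\beta}\le\omega/2$. So for large $D$ we have $\bar\xi_i'\le-r_i(\bar\xi_i-\omega)$ whenever $I_i\le-\kappa$ and $\bar\xi_i\ge\omega$. This gives (R1), and (R2) is symmetric.

If $\Psi_i\ge-\alpha\xi_i$ everywhere, with $\alpha\in\{\rho,1\}$, then $\bar\xi_i'\ge-\alpha(\bar\xi_i+\omega)$ and so node $i$ falls at rate at most $\alpha$. Similarly, $\Psi_i\le\alpha(1-\xi_i)$ bounds its rate of rise. This deals with (S1) and (S2). For (S3),
$$\Psi_i=\begin{cases}r_i\bigl(e^{\beta I_i}(1-\xi_i)-\xi_i\bigr),&s_i=+1,\\ r_i\bigl((1-\xi_i)-e^{-\beta I_i}\xi_i\bigr),&s_i=-1.\end{cases}$$
The $x$ nodes have $s_i=+1$ and $r_i=1$, which gives (R3). The special nodes have $|I_i|\le1$ and $r_ie^\beta\le\rho$, so they rise and fall at rate at most $\rho$. $\square$

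**Proof of Lemma 4** The drift of $\xi_i$ is exactly $\Phi_i$, with (S1) for the Glauber dynamics and (S2) for the other two chains. So Claim 8 gives (7) with $T=0$, and Claim 9 applies. $\square$

It remains to prove Lemma 5. We follow the method of Bauerschmidt and Bodineau [2], which writes $\mu$ as a mixture of simpler distributions indexed by a continuous field. Our model is not at high temperature, so we need two changes. The simpler distributions will keep a repulsion inside each group, and the field will be restricted to a convex set.

The next lemma handles one group. The passage from (a) to (b) is the entropic independence argument of Anari et al [1] (see also [5]), and the induction in (c) is of the kind used in [6].

**Lemma 10** *Let $0<a\le m$, $1\le\ell\le m$ and $t\in\mathbb R^\ell$, and set $\chi_\ell=1+\frac{a(\ell-1)}{4m}$. Consider the distribution on $\{0,1\}^\ell$ which is proportional to $\exp\bigl(t\cdot z-\frac a{2m}(\sum_uz_u)^2\bigr)$. Then, for every $f\ge0$:*

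*(a) distinct coordinates have non-positive covariance, and $\mathbf{Cov}(z)\preceq\chi_\ell\,\mathrm{diag}(\mathbf{Var}(z_u))$;*

*(b) $\sum_u\mathbf{Ent}(\mathbf{Exp}(f\mid z_u))\le\chi_\ell\,\mathbf{Ent}(f)$;*

*(c) $\mathbf{Ent}(f)\le e^{a/2}\sum_u\mathbf{Exp}\bigl(\sqrt{f(z)}-\sqrt{f(z^u)}\bigr)^2$.*

**Proof** (a) The joint distribution of $z_u,z_v$ is proportional to $e^{t_uz_u+t_vz_v}W(z_u+z_v)$, where
$$W(s)=\sum_kE_k\,e^{-a(k+s)^2/2m}$$
and $E_k$ is the $k$th elementary symmetric function of the remaining numbers $e^{t_w}$. The sequence $E_k$ is log-concave, and convolution preserves log-concavity, so $W(0)W(2)\le W(1)^2$. On the other hand, $W(s)e^{as^2/2m}$ is a positive combination of exponentials in $s$, and so is log-convex. This gives $W(0)W(2)\ge e^{-a/m}W(1)^2$.

Thus changing $z_u$ from 0 to 1 lowers the conditional log-odds of $z_v$ by an amount in $[0,a/m]$. Since $\sigma'\le\frac14$,
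$$-\tfrac a{4m}\mathbf{Var}(z_u)\le\mathbf{Cov}(z_u,z_v)\le0 .$$
The matrix inequality follows by diagonal dominance.

(b) We may assume that $f>0$ and $\mathbf{Exp}(f)=1$. For $x\in(0,1)^\ell$, let $\Lambda(x)=\sup_{t'}\{t'\cdot x-\log\mathbf{Exp}(e^{t'\cdot z})\}$. Its Hessian is the inverse covariance matrix of the exponential tilt with mean $x$. This tilt has the same form as our distribution. So by (a), the Hessian of $\chi_\ell\Lambda$ is at least $\mathrm{diag}\bigl(1/(x_u(1-x_u))\bigr)$.

This diagonal matrix is the Hessian of $\Lambda_0(x)$, the sum over $u$ of the relative entropy of the Bernoulli$(x_u)$ distribution with respect to the distribution of $z_u$. Both $\Lambda$ and $\Lambda_0$ vanish, along with their gradients, at $\mathbf{Exp}(z)$. So $\Lambda_0\le\chi_\ell\Lambda$. At $x=\mathbf{Exp}(fz)$, the left side of (b) equals $\Lambda_0(x)$, and $\Lambda(x)\le\mathbf{Ent}(f)$ by the variational principle for entropy.

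(c) Let $\Gamma_\ell$ be the best constant, over all $t$, which can replace $e^{a/2}$. The two-point log-Sobolev inequality [8, Appendix] gives $\Gamma_1\le1$. Conditioning on $z_u$ gives a distribution of the same form on $\ell-1$ coordinates. We sum the identity
$$\mathbf{Ent}(f)=\mathbf{Ent}(\mathbf{Exp}(f\mid z_u))+\mathbf{Exp}\bigl(\mathbf{Ent}(f\mid z_u)\bigr)$$
over $u$ and use (b), obtaining $(\ell-\chi_\ell)\Gamma_\ell\le(\ell-1)\Gamma_{\ell-1}$. Since $\ell-\chi_\ell=(\ell-1)(1-\frac a{4m})$, we get $\Gamma_\ell\le(1-\frac a{4m})^{-m}\le e^{a/2}$. $\square$

We also use the Bakry–Émery criterion, in the following form (see [4]).

**Fact 11** *Suppose that a distribution on a convex body in $\mathbb R^n$ has density $e^{-U}$, where $U$ is smooth and every eigenvalue of its Hessian is at least $c$. Then $\mathbf{Ent}(g)\le\frac1{2c}\mathbf{Exp}(|\nabla g|^2/g)$ for every smooth $g>0$.*

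**Proof of Lemma 5** Let $J$ be the symmetric matrix of couplings. Let $\Pi$ be the orthogonal projection onto the vectors which are constant on each group, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Our bipartite graphs are regular, so $J$ commutes with $\Pi$. By (1), $J$ has norm at most $4\beta$, and its restriction to the range of $\Pi^\perp$ has norm at most $8\beta/\sqrt D$. Set
$$a=4\beta,\qquad\eta=9\beta/\sqrt D,\qquad A=J+a\Pi+\eta\,\mathrm{Id}.$$
Then $A$ is positive definite, and $A^{-1}\succeq\frac1{3a}\Pi+\frac1{2\eta}\Pi^\perp$.

Choose $z$ from $\mu$, and then choose a Gaussian vector $\phi$ with mean $Az$ and covariance $A$. The conditional distribution of $z$ given $\phi$ is
$$\mu_\phi(z)=\frac1{Z(\phi)}\exp\Bigl(\sum_u\bigl(h_u-\tfrac\eta2+\phi_u\bigr)z_u-\frac a{2m}\sum_i\Bigl(\sum_{u\in V_i}z_u\Bigr)^2\Bigr).$$
This is a product, over the groups, of distributions covered by Lemma 10. The density of $\phi$ is proportional to $e^{-U}$, where $U(\phi)=\frac12\phi^TA^{-1}\phi-\log Z(\phi)$. The Hessian of $U$ is $A^{-1}-\Sigma_\phi$, where $\Sigma_\phi$ is the covariance matrix of $\mu_\phi$.

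Let $\mathcal K$ be the convex body on which $\sum_{u\in V_i}\phi_u^2\le m/(100a)$ for every $i$. We first show that $U$ is uniformly convex on $\mathcal K$.

If $\phi\in\mathcal K$, then at most $m/(100a)$ vertices of each group have $\phi_u>1$. By (1), every other vertex has
$$\mu_\phi(z_u=1)\le e^{h_u+1}\le e^{2-\beta\sqrt\delta/4}\le\tfrac1{100a}.$$
Since covariances are non-positive, each group sum has variance at most $m/(50a)$. So $\Pi\Sigma_\phi\Pi\preceq\frac1{50a}\Pi$. Lemma 10(a) also gives $\Sigma_\phi\preceq a\,\mathrm{Id}$. Therefore
$$\Sigma_\phi\preceq2\,\Pi\Sigma_\phi\Pi+2\,\Pi^\perp\Sigma_\phi\Pi^\perp\preceq\tfrac1{25a}\Pi+2a\,\Pi^\perp .$$
For large $D$, it follows that the Hessian of $U$ is at least $\frac1{4a}\mathrm{Id}$ on $\mathcal K$.

Next we show that
$$\mathbf{Pr}(\phi\notin\mathcal K\mid z)\le M^{-4}\qquad\text{for all }z\in\mathcal G. \tag{8}$$
The entries of $A\Pi z$ are at most $(2a+\eta)\beta^{-2}\le9/\beta$ in absolute value. The restriction of $A\Pi^\perp z$ to any one group has norm at most $2\eta\sqrt m$. As $H$ has no edges inside a group, the restriction of $\phi-Az$ to a group is distributed as $\sqrt{a/m}\,Y_0\mathbf 1+\sqrt\eta\,Y$, where $Y_0\in\mathbb R$ and $Y\in\mathbb R^m$ are independent standard Gaussians. For large $\beta$ and $D$, with probability at least $1-e^{-cm}$, each of these four vectors has norm at most $\frac14\sqrt{m/(100a)}$ on the group. A union bound over the groups gives (8).

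Set $g(\phi)=\mathbf{Exp}(f\mid\phi)$ and $\mathcal H=\mathbf{Exp}\bigl(\mathbf{Ent}_{\mu_\phi}(f)\bigr)$. Then
$$\mathbf{Ent}_\mu(f)=\mathcal H+\mathbf{Exp}(g\log g).$$
Log-Sobolev inequalities pass to product distributions with the same constant. So Lemma 10(c), averaged over $\phi$, gives
$$\mathcal H\le e^{a/2}\sum_u\mathbf{Exp}_\mu\Bigl(\sqrt{f(z)}-\sqrt{f(z^u)}\Bigr)^2 .$$
It now suffices to show that $\mathbf{Exp}(g\log g)\le C\mathcal H+1/M$.

The vector $\nabla g/g$ is the difference between the means of $z$ under $f\mu_\phi/g$ and under $\mu_\phi$. We apply Pinsker's inequality to each coordinate, then Lemma 10(b) to each group, and then the independence of the groups:
$$\frac{|\nabla g|^2}{g}\le\frac12\sum_u\mathbf{Ent}_{\mu_\phi}\bigl(\mathbf{Exp}_{\mu_\phi}(f\mid z_u)\bigr)\le\frac{\chi_m}2\sum_i\mathbf{Ent}_{\mu_\phi}\bigl(\mathbf{Exp}_{\mu_\phi}(f\mid z_{V_i})\bigr)\le a\,\mathbf{Ent}_{\mu_\phi}(f).$$
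Apply Fact 11 to the distribution of $\phi$ conditioned on $\mathcal K$. Since $\mathbf{Exp}(g\mathbf 1_{\mathcal K})\le1$, this yields
$$\mathbf{Exp}(\mathbf 1_{\mathcal K}\,g\log g)\le\mathbf{Pr}(\mathcal K)\,\mathbf{Ent}(g\mid\mathcal K)-\log\mathbf{Pr}(\mathcal K)\le2a^2\mathcal H-\log\mathbf{Pr}(\mathcal K).$$
By (8) and our hypothesis on $\mu$, we have $\mathbf{Pr}(\mathcal K)\ge1-2M^{-4}$. By (8) and our hypothesis on $f\mu$, we have $\mathbf{Exp}(g\mathbf 1_{\overline{\mathcal K}})\le2M^{-4}$. Finally, $\log g\le\log(1/\min\mu)=O(n)$. So
$$\mathbf{Exp}(g\log g)\le2a^2\mathcal H+O(nM^{-4})\le2a^2\mathcal H+1/M$$
for large $M$. $\square$

# 2 Independent Sets

We now prove Theorem 2, by replacing each spin of Section 1 with a clique. Under Insert/Delete, an occupied clique changes state only when its occupied vertex is deleted, and the rate of this does not depend on the size of the clique. Under IDD, the occupied vertex is dragged at a rate proportional to that size. So by varying the sizes we can make the runs of one chain even, and those of the other uneven.

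Take the model (2) with $\rho=\frac12$, using design A for part (a) and design B for part (b). Let $r_i=r_*$ for special nodes and $r_i=1$ for the others. We build a graph $G$ as follows.

- Each $u\in V_i$ becomes a clique $B_u$, with $Kr_i-1$ *passive* vertices and $Kr_i\lambda_u$ *active* vertices.
- Each active vertex of $B_u$ carries one label from $\{1,\dots,q_{uv}\}$ for every edge $uv$ of $H$ at $u$. Every vector of labels is used equally often.
- For each edge $uv$ of $H$, we join an active vertex of $B_u$ to an active vertex of $B_v$ iff they have the same label for $uv$.

We choose $K$ so that all the required numbers are integers. The maximum degree of $G$ is bounded independently of $M$. From now on, $n=\Theta(M\log M)$ denotes the number of vertices of $G$.

For our block dynamics, the blocks are the cliques $B_u$ with $u\notin S$, and the single vertices of the cliques $B_u$ with $u\in S$.

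An independent set $X$ has at most one vertex in each clique, and we regard $X\cap B_u$ as the state at $u$. Call $u$ active, and set $\zeta_u=1$, if $X$ contains an active vertex of $B_u$. Otherwise set $\zeta_u=0$. This defines $z$, $F_u$ and the densities as before.

An inactive $u\in V_i$ has $Kr_i$ possible states, including the empty one. The only constraint between cliques is that two adjacent active vertices of $H$ use different labels for their common edge. So if $X$ has the uniform distribution $\pi$, then $z$ has the distribution $\mu$ given by (2). Moreover, the number of active vertices of $B_u$ with no neighbour in $X-B_u$ is exactly
$$Kr_i\lambda_u\prod_{v:\,uv\in E(H)}(1-1/q_{uv})^{\zeta_v}=Kr_i\,e^{s_iF_u}, \tag{9}$$
whichever labels are in use. For each active neighbour $v$ of $u$, the number whose only neighbour in $X-B_u$ lies in $B_v$ is (9) divided by $q_{uv}-1$.

A unit of time is $N=2n$ steps for Insert/Delete, and $N=8n/K$ steps for IDD. For the block dynamics, $N$ is the number of blocks. Claim 8 applies to all three chains. The next two lemmas take the places of Lemmas 4 and 5.

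**Lemma 12** *There is a constant $T$ such that from any initial state, with probability at least $1-M^{-4}$, the densities stay within $\omega$ of some run throughout $[T,M]$. The run is even for Insert/Delete, and uneven for IDD and the block dynamics. If no clique is initially empty, then we can take $T=0$.*

**Lemma 13** *Let $f$ be a probability density with respect to $\pi$. If both $\pi$ and $f\pi$ give the event $z\in\mathcal G$ probability at least $1-M^{-4}$, then*
$$\mathbf{Ent}_\pi(f)\le C\sum_{X,X'}\pi(X)\Bigl(\sqrt{f(X)}-\sqrt{f(X')}\Bigr)^2+\frac1M,$$
*where the sum is over pairs of independent sets which differ in exactly one vertex.*

**Proof of Theorem 2:** Each of the three chains is reversible, stays put with probability at least $c$, and makes any given insertion or deletion with probability at least $c/n$. For a chain whose runs are covered by Lemma 3(i), Lemma 12 shows that $z\in\mathcal G$ with probability at least $1-M^{-4}$ at each time in $[T+C\log M,M]$. In particular, the same is true under $\pi$. Then (3) and Lemma 13 give mixing in $O(n\log n)$ steps, just as for Theorem 1.

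For a chain whose runs are covered by Lemma 3(ii), start with an active vertex in each clique of each $x$ group, and a passive vertex in every other clique. This set is independent, since no two $x$ nodes are adjacent. It has no empty cliques, and its densities form the unburnt state. So at time $\delta M/20$ we have $z\notin\mathcal G$ with probability at least $1-M^{-4}$, and the mixing time is $\Omega(n^2/\log n)$. $\square$

**Proof of Lemma 12** By Claim 9, it suffices to verify (7). We assume the conclusion of Claim 8 for the densities and for the local averages $e_i,d_i,\hat\xi_i$ defined below. The rest of the argument is deterministic, and its implied constants do not depend on $K$.

*Case 1: IDD.* Call $u$ a *hole* if $B_u$ is empty, and let $e_i$ be the proportion of holes in $V_i$. In our units, each possible insertion or deletion occurs at rate $4/K$, and each possible drag at rate $1/K$.

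Suppose that $u\in V_i$ is not a hole. If it is inactive, then by (9) it becomes active at rate $r_ie^{s_iF_u}$. If it is active, then moves inside $B_u$ make it inactive at rate $r_i+O(1/K)$. Every other move which changes $z$ fills a hole, and each hole is filled at rate $O(1)$. So with the speed functions (S3),
$$\mathcal L\xi_i=\Phi_i+O\bigl(1/K+\max_{i'}e_{i'}\bigr). \tag{10}$$

It remains to bound the $e_i$. A drag between cliques moves a hole to an adjacent group, so we must show that holes do not collect in one place. Set
$$W_i=\sum_{i'}\gamma^{\mathrm{dist}(i,i')}e_{i'}.$$
A hole $u\in V_{i'}$ can do three things:

- receive a passive vertex, at rate $4r_{i'}-4/K\ge3r_*$;
- receive an active vertex by insertion, at rate $4r_{i'}e^{s_{i'}F_u}$;
- move by a drag, at rate at most $r_{i'}e^{s_{i'}F_u}\sum_v\frac1{q_{uv}-1}\le4\beta\,r_{i'}e^{s_{i'}F_u}$.

A move multiplies the weight of the hole in $W_i$ by at most $1+\frac1{2\beta}$. So the expected gain from the third possibility is less than the expected loss from the second. New holes are created by deletions, at rate at most $4/K$ per clique. By Claim 6(b), we have $W_i=O(1)$ and
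$$W_i(t)\le W_i(s)-3r_*\int_s^tW_i+O(1/K)\qquad\text{for }0\le t-s\le1 .$$
In particular, $W_i(s)\ge W_i(t)-O(1/K)$ for $s\in[t-1,t]$. Substituting this into the integral gives
$$(1+3r_*)W_i(t)\le W_i(t-1)+O(1/K).$$
So $e_i\le W_i=O(1/K)$ after some constant time $T$, and from time 0 if there are initially no holes. For large $K$, (7) now follows from (10).

*Case 2: Insert/Delete and the block dynamics.* We use the speeds $R_i$ of (S1) and (S2) respectively. Call $u$ *fine* if the vertices of $B_u$ are updated one at a time. This time a *hole* is a fine $u$ with $B_u$ empty. Let $e_i$ be the proportion of holes in $V_i$. Let $d_i$ be $1/m$ times the number of edges of $H$ which meet $V_i$ and have a hole at each end.

In a fine clique of $V_i$, each possible insertion or deletion occurs at rate $R_i\in\{\frac12,1\}$. So a hole is filled at a rate between $cK$ and $CK$, and
$$\mathcal Le_i\le1-cKe_i,\qquad\mathcal Ld_i\le C\max_{i'}e_{i'}-cKd_i .$$
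Consider a time interval of length $K^{-1/2}$. The first inequality shows that the average of $e_i$ over this interval is $O(K^{-1/2})$, and that $e_i$ increases by at most $2K^{-1/2}$ within it. So $e_i=O(K^{-1/2})$ after time $T=1$, and from time 0 if there are initially no holes. Since $d_i\le4De_i$, the second inequality then gives
$$K\int_s^td_i=O(K^{-1/2})\qquad\text{for }T\le s\le t\le s+1. \tag{11}$$

Define $\hat z_u=z_u$ if $u$ is not a hole. If $u$ is a hole, let $\hat z_u$ be the probability that $z_u=1$ after a uniformly random legal insertion into $B_u$. By (9), this probability is $\sigma(F_u)+O(1/K)$. Let $\hat\xi_i$ be the average of $\hat z_u$ over $V_i$, so that $|\hat\xi_i-\xi_i|\le e_i$.

We compute the drift of $\hat z_u$. If $u$ is not a hole, then only moves in $B_u$ can change $\hat z_u$. They contribute $R_i(\sigma(F_u)-z_u)+O(1/K)$, whether or not $u$ is fine. If $u$ is a hole, then moves in $B_u$ contribute 0, by the definition of $\hat z_u$. In that case moves in a neighbouring clique $B_v$ also matter. They occur at rate $O(K)$ if $v$ is a hole, and at rate $O(1)$ otherwise. Therefore
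$$\mathcal L\hat\xi_i=\Phi_i+O(1/K+e_i+Kd_i).$$
By (11) and our bound on $e_i$, the left side of (7) is $O(K^{-1/2})$. This is at most $D^{-1/2}$ for large $K$. $\square$

**Proof of Lemma 13** Let $\mathcal E$ be the sum in the statement, taken instead over all pairs $X,X'$ which differ only inside one clique. Such a pair is joined by at most one deletion and one insertion, and the cliques have bounded size. So $\mathcal E$ is at most a constant times the sum in the statement, and it suffices to prove the lemma with $\mathcal E$.

Set $\bar f(z)=\mathbf{Exp}_\pi(f\mid z)$. Then
$$\mathbf{Ent}_\pi(f)=\mathbf{Exp}\bigl(\mathbf{Ent}(f\mid z)\bigr)+\mathbf{Ent}_\mu(\bar f).$$

Given $z$, the distribution of $X$ is a product of uniform distributions on sets of bounded size. There are three kinds of factor:

- for each inactive $u$, the state of $B_u$;
- for each active $u$, the choice among the vertices with a given label vector;
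- for each edge of $H$, the labels at its active ends.

Each factor is connected by changes inside a single clique. For an edge with two active ends, this holds because the ordered pairs of distinct labels are connected by changing one label at a time, as $q_{uv}\ge3$. There are only finitely many different factors, so they satisfy log-Sobolev inequalities with a common constant. Passing to the product gives $\mathbf{Exp}(\mathbf{Ent}(f\mid z))\le C\mathcal E$.

Now suppose that $u$ is active in $z$. Choose $X$ from $\pi(\cdot\mid z)$, and form $X'$ by giving $B_u$ a uniformly random inactive state. The count (9) depends only on $z$, so $X'$ has distribution $\pi(\cdot\mid z^u)$. By the triangle inequality in $L^2$,
$$\Bigl(\sqrt{\bar f(z)}-\sqrt{\bar f(z^u)}\Bigr)^2\le\mathbf{Exp}\Bigl(\sqrt{f(X)}-\sqrt{f(X')}\Bigr)^2 .$$
The ratio $\mu(z^u)/\mu(z)$ is bounded. So summing over $u$ and $z$, and applying Lemma 5 to $\bar f$, gives $\mathbf{Ent}_\mu(\bar f)\le C\mathcal E+1/M$. $\square$
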